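\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\mba{\mathbf{a}}
\def\mbg{\mathbf{g}}
\def\mbh{\mathbf{h}}
\def\mbt{\mathbf{t}}
\def\mbu{\mathbf{u}}
\def\mbv{\mathbf{v}}
\def\mbx{\mathbf{x}}
\def\mbz{\mathbf{z}}
\def\mbA{\mathbf{A}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\E{\mathbb{E}}
\def\Tave{T_{\mathrm{ave}}}

\begin{document}

\title{The Finite Volume Property via Scale Doubling:\\ An Elementary Proof for Dithered One-Bit Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite volume property (FVP) of Eamaz, Yeganegi, Needell, and Soltanalian states that the average distance from a signal to a family of dithered hyperplanes concentrates uniformly over an arbitrary signal set. Its difficulty lies in bounding the supremum of a sub-gaussian process by a Gaussian complexity, which is the content of Talagrand's comparison theorem. We prove this comparison from scratch by showing that a bounded function $\Phi$ satisfies $\Phi(s)^2\leq\Phi(2s)$, and hence $\Phi\leq1$. The argument uses the Cauchy--Schwarz inequality, Jensen's inequality, and a translation of the Gaussian density. The FVP then follows from the bounded differences inequality, with explicit constants and a sample size of order $\epsilon^{-2}$ for distortion $\epsilon$. We also show that the original statement fails when each sensing vector is reused with arbitrarily many thresholds, and we prove two corrected forms that hold for any number of thresholds.
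\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} study the acquisition of a signal $\mbx\in\cK\subseteq\mathbb{R}^d$ through $m'=mn$ one-bit samples
\begin{equation}
\label{bits}
r_j^{(\ell)}=\operatorname{sgn}\left(\langle\mba_j,\mbx\rangle-\tau_j^{(\ell)}\right),\quad j\in[n],~\ell\in[m],
\end{equation}
where the rows $\mba_j$ of the sampling matrix $\mbA$ are isotropic with sub-gaussian norm at most $K$, and the thresholds $\tau_j^{(\ell)}$ are uniform on $[-\lambda,\lambda]$. Eamaz, Yeganegi, Needell, and Soltanalian \cite{eamaz} base their reconstruction guarantees on the average distance
\begin{equation}
\label{tave}
\Tave(\mbx)=\frac{1}{mn}\sum_{j=1}^{n}\sum_{\ell=1}^{m}\left|\langle\mba_j,\mbx\rangle-\tau_j^{(\ell)}\right|.
\end{equation}
Their main theorem \cite[Theorem~3]{eamaz} is the \emph{finite volume property} (FVP). It asserts that if $\lambda$ dominates the measurements, then
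\begin{equation}
\label{original}
\Pr\left(\sup_{\mbx\in\cK}\left|\Tave(\mbx)-\frac{\lambda}{2}-\frac{\|\mbx\|_2^2}{2\lambda}\right|\geq\epsilon\right)\leq2e^{-\frac{c\epsilon^2m'}{2L^2}}
\quad\text{whenever}\quad
m'\gtrsim\frac{\gamma^2(\cK)}{\rho^2\epsilon^2}.
\end{equation}
Here $L=K+\lambda/\sqrt{\log2}$, $\gamma(\cK)$ is the Gaussian complexity of $\cK$, and $\rho$ is the radius of a ball around the signal that contains a consistent solution. The solution itself does not appear in the event, and the implicit constant produced in \cite[Appendix~D]{eamaz} is a multiple of $L^2$. The purpose of this paper is to give a short and complete proof of the FVP.

\subsection{Prior Art}
The FVP is related to random hyperplane tessellations \cite{plan}, which were developed for dithered non-Gaussian measurements in \cite{dirksen}. Uniform recovery from such measurements is also treated in \cite{genzel}. The proof of \eqref{original} in \cite{eamaz} applies Hoeffding's inequality on a $\rho$-net and bounds the size of the net by Sudakov's minoration. It does not estimate the error between the points of the net. That error is again the supremum of a sub-gaussian process, so the omitted step is of the same kind as the original problem. The proof also uses $\|\mbx\|_2\leq1$, and it treats the $m'$ terms of \eqref{tave} as independent, which is justified when $m=1$.

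The standard way to obtain a complete proof is to invoke Talagrand's comparison theorem \cite{talagrand}, classically derived from generic chaining and the majorizing measure theorem \cite[Section~8.6]{vershynin}. Several shorter routes are now available. Liu \cite{liu} reduces the problem by tensorization to the Dudley--Fernique theorem for stationary processes, and van Handel \cite{vanhandel} deduces a comparison in convex order. The short proof of the latter result by Song and Talagrand \cite{song} takes the theorem of \cite{talagrand} as its input. Zadik \cite{zadik} proves the majorizing measure lower bound from the I-MMSE formula, a rate-distortion integral, and minimax duality.

The closest work, and the most direct proof of the comparison that we have seen, is by Khribch and Ch\'erief-Abdellatif \cite{khribch}. They compare both sides with an integrated Bayes risk. Their method couples noisy observations at all signal levels, and it uses mutual information, its chain rule, data processing, and one half of the I-MMSE formula. Their constant for processes is $2e$, which is better than our $20$. They also mention a note of Zhivotovskiy based on projection integrals and testing, which we know only through their description.

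Two ingredients of our argument are borrowed. The first is that a quadratically penalized Gaussian width decreases at a rate given by the error of the nearest-point estimator. Our inequality \eqref{decrease} is a two-point version of the area identities of Zadik \cite[Proposition~2.3]{zadik} and of Pathak and Zhivotovskiy \cite{pathak}; see also Chatterjee \cite{chatterjee}. The second is the shift inequality \eqref{shift}, a Gaussian case of the Donsker--Varadhan formula \cite{donsker}. Its use for bounding suprema is standard in PAC-Bayesian analysis \cite{catoni}, and PAC-Bayesian bounds were combined with chaining in \cite{audibert}.

\subsection{Motivations and Contributions of the Paper}
Quoting the comparison theorem gives a short derivation of the FVP, but leaves all of the work in the quotation. We seek a proof that remains short when this work is included. The contributions are as follows.\\
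\textbf{1) Sub-gaussian comparison by scale doubling.} We prove Talagrand's inequality through a single recursion for an exponential moment. No nets, partitions, majorizing measures, priors, or information quantities are needed, and neither is Sudakov's minoration. To our knowledge, this recursion is new.\\
\textbf{2) A complete proof of the FVP.} For independent samples, we obtain \eqref{original} on an arbitrary set, with explicit constants and without the factor $\rho^{-2}$. The improved rate could also be read off from \cite{talagrand}, so the novelty lies in the proof. That proof consists of Section~\ref{sec_doubling} and Appendix~\ref{app_main}, and the only result it quotes is the bounded differences inequality.\\
\textbf{3) Multiple thresholds and unbounded measurements.} We show that \eqref{original} is false with constants independent of $m$. It becomes true for all $m$ if either $m'$ is replaced by $n$, or $\|\mbx\|_2^2$ is replaced by $\|\mbA\mbx\|_2^2/n$. We also cover unbounded rows, such as Gaussian ones.

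\subsection{Organization and Notations}
Section~\ref{sec_doubling} proves the comparison inequality. Section~\ref{sec_fvp} states the FVP, its extensions, and the resulting recovery bound. Section~\ref{sec_disc} contains closing remarks, and the deferred proofs are collected in the appendices.

\underline{\emph{Notation:}} Vectors and matrices are set in boldface, $[n]=\{1,\dots,n\}$, and $(y)^+=\max\{y,0\}$. The letter $\mbg$ always denotes a standard Gaussian vector independent of all other variables, and $\E_{\mbg}$ is the expectation over $\mbg$ alone. All signal sets are nonempty, and $\gamma(\cK)=\E\sup_{\mbx\in\cK}|\langle\mbg,\mbx\rangle|$. We write $\|X\|_{\psi_2}=\inf\{b>0:\E e^{X^2/b^2}\leq2\}$ for a random variable, and $\|\mba\|_{\psi_2}=\sup_{\|\mbu\|_2=1}\|\langle\mba,\mbu\rangle\|_{\psi_2}$ for a random vector.

\section{Scale Doubling: A Direct Route to Sub-Gaussian Comparison}
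\label{sec_doubling}
The following lemma is Talagrand's comparison theorem in exponential form.

\begin{lemma}[Sub-Gaussian Comparison]
\label{lem_comp}
Let $\cT\subset\mathbb{R}^d$ be bounded, let $\sigma>0$, and let $(Z_{\mbt})_{\mbt\in\cT}$ be a centered process with continuous paths such that
\begin{equation}
\label{increments}
\E e^{\theta(Z_{\mbt}-Z_{\mbx})}\leq e^{\theta^2\sigma^2\|\mbt-\mbx\|_2^2/2},\quad\mbt,\mbx\in\cT,~\theta>0.
\end{equation}
Then, for every $\mbx\in\cT$ and $\theta>0$,
\begin{equation}
\label{expform}
\log\E\exp\left(\theta\sup_{\mbt\in\cT}(Z_{\mbt}-Z_{\mbx})\right)\leq20\theta\sigma\gamma(\cT)+4\theta^2\sigma^2\sup_{\mbt\in\cT}\|\mbt-\mbx\|_2^2.
\end{equation}
In particular, $\E\sup_{\mbt\in\cT}Z_{\mbt}\leq20\sigma\gamma(\cT)$.
\end{lemma}

The idea is to split the increment from $\mbx$ to $\mbt$ at the point of $\cT$ nearest to a noisy copy of $\mbt$. A translation of the noise then makes this intermediate point the same for all $\mbt$.

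\begin{IEEEproof}
The last claim follows from \eqref{expform} by applying Jensen's inequality, dividing by $\theta$, and letting $\theta\to0$. To prove \eqref{expform}, we may take $\sigma=1$ by rescaling $Z$, and $\cT$ finite by monotone convergence along a countable dense subset. For $s>0$ and $\mbt,\mbx\in\cT$, define
\begin{align*}
f_s(\mbt)&=\E_{\mbg}\max_{\mbu\in\cT}\left\{\langle\mbg,\mbu-\mbt\rangle-\tfrac{s}{2}\|\mbu-\mbt\|_2^2\right\},\\
M_s(\mbx)&=\max_{\mbt\in\cT}\left\{Z_{\mbt}-Z_{\mbx}-20f_s(\mbt)-4s\|\mbt-\mbx\|_2^2\right\},\\
\Phi(s)&=\max_{\mbx\in\cT}\E e^{sM_s(\mbx)}.
\end{align*}
Choosing $\mbu=\mbt$ gives $f_s\geq0$, and dropping the penalty gives $f_s\leq\gamma(\cT)$. Thus \eqref{expform} follows once $\Phi\leq1$. Bounding the maximum over $\mbt$ in $e^{sM_s(\mbx)}$ by a sum and using \eqref{increments}, we get $\Phi(s)\leq|\cT|$ for all $s$. It therefore suffices to show that
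\begin{equation}
\label{doubling}
\Phi(s)^2\leq\Phi(2s),
\end{equation}
because $k$ iterations then give $\Phi(s)\leq|\cT|^{2^{-k}}\to1$.

Fix $s$ and $\mbx$, and put $H(\mbv)=M_{2s}(\mbv)+Z_{\mbv}-Z_{\mbx}-s\|\mbv-\mbx\|_2^2$ for $\mbv\in\cT$. By the Cauchy--Schwarz inequality and \eqref{increments},
\begin{equation}
\label{cs}
\E e^{sH(\mbv)}\leq\left(\E e^{2sM_{2s}(\mbv)}\right)^{\frac12}\left(\E e^{2s(Z_{\mbv}-Z_{\mbx})-2s^2\|\mbv-\mbx\|_2^2}\right)^{\frac12}\leq\sqrt{\Phi(2s)}.
\end{equation}
For all $\mbt,\mbv\in\cT$, the definition of $M_{2s}$ and the bound $\|\mbv-\mbx\|_2^2\leq2\|\mbv-\mbt\|_2^2+2\|\mbt-\mbx\|_2^2$ give
\begin{equation}
\label{split}
H(\mbv)\geq Z_{\mbt}-Z_{\mbx}-20\left(f_{2s}(\mbt)+\tfrac{s}{2}\|\mbv-\mbt\|_2^2\right)-2s\|\mbt-\mbx\|_2^2.
\end{equation}

Let $\mbv_{\mbt}=\mbv_{\mbt}(\mbg)$ be the point of $\cT$ nearest to $\mbt+\mbg/(2s)$, with ties broken by a fixed order. Expanding the square shows that $\mbv_{\mbt}$ maximizes $\langle\mbg,\mbu-\mbt\rangle-s\|\mbu-\mbt\|_2^2$, the expression in $f_{2s}(\mbt)$. Using the same point as a candidate in $f_s(\mbt)$, we obtain
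\begin{equation}
\label{decrease}
f_s(\mbt)\geq f_{2s}(\mbt)+\tfrac{s}{2}\E_{\mbg}\|\mbv_{\mbt}-\mbt\|_2^2.
\end{equation}
Hence, setting $\mbv=\mbv_{\mbt}$ in \eqref{split} and averaging over $\mbg$,
\begin{equation}
\label{average}
\E_{\mbg}H(\mbv_{\mbt})\geq Z_{\mbt}-Z_{\mbx}-20f_s(\mbt)-2s\|\mbt-\mbx\|_2^2.
\end{equation}

For any bounded measurable $F$ and any $\mbh\in\mathbb{R}^d$, a change of variables and Jensen's inequality yield
\begin{equation}
\label{shift}
\E_{\mbg}e^{F(\mbg)}=\E_{\mbg}e^{F(\mbg+\mbh)-\langle\mbg,\mbh\rangle-\|\mbh\|_2^2/2}\geq e^{\E_{\mbg}F(\mbg+\mbh)-\|\mbh\|_2^2/2}.
\end{equation}
With $Z$ fixed, take $F(\mbg)=sH(\mbv_{\mbx}(\mbg))$ and $\mbh=2s(\mbt-\mbx)$, so that $\mbv_{\mbx}(\mbg+\mbh)=\mbv_{\mbt}(\mbg)$. Since $\mbt$ is arbitrary, \eqref{shift} and \eqref{average} give
\begin{equation*}
\E_{\mbg}e^{sH(\mbv_{\mbx})}\geq\max_{\mbt\in\cT}e^{s\E_{\mbg}H(\mbv_{\mbt})-2s^2\|\mbt-\mbx\|_2^2}\geq e^{sM_s(\mbx)}.
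\end{equation*}
The point $\mbv_{\mbx}$ is independent of $Z$, so by \eqref{cs} the left-hand side has expectation at most $\sqrt{\Phi(2s)}$. This proves \eqref{doubling}.
\end{IEEEproof}

\section{Finite Volume Property:\\ Uniform Guarantees for an Arbitrary Set}
\label{sec_fvp}
We first make the sampling model precise.

\begin{definition}[Dithered Sub-Gaussian Model]
\label{def_model}
The rows $\mba_1,\dots,\mba_n$ of $\mbA$ are independent, with $\E\mba_j\mba_j^{\top}=\mathbf{I}$ and $\|\mba_j\|_{\psi_2}\leq K$. The thresholds are uniform on $[-\lambda,\lambda]$, mutually independent, and independent of $\mbA$. The \emph{distortion} on $\cK$ is
\begin{equation*}
\Delta=\sup_{\mbx\in\cK}\left|\Tave(\mbx)-\frac{\lambda}{2}-\frac{\|\mbx\|_2^2}{2\lambda}\right|.
\end{equation*}
\end{definition}

\begin{definition}[Dynamic Range Guarantee]
\label{def_dr}
Let $\mathcal{D}$ be the event that $|\langle\mba_j,\mbx\rangle|\leq\lambda$ for all $j\in[n]$ and $\mbx\in\cK$. The \emph{dynamic range (DR) guarantee} holds if $\Pr(\mathcal{D})=1$.
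\end{definition}

The model of Definition~\ref{def_model} is assumed from now on, and $\epsilon>0$ is arbitrary. The rows need not be centered or identically distributed. The DR condition is a standing assumption of \cite[Section~V-A]{eamaz}. The case in which it holds only as an event is treated in Section~\ref{sec_unbounded}.

\subsection{Finite Volume Property}
\begin{theorem}[FVP for an Arbitrary Set]
\label{thm_main}
Let $\cK\subseteq\mathbb{R}^d$ be any set for which the DR guarantee holds, and let $m\geq1$. If $n\geq\left(80K\gamma(\cK)/\epsilon\right)^2$, then
\begin{equation}
\label{main}
\Pr(\Delta\geq\epsilon)\leq2e^{-\frac{\epsilon^2n}{8\lambda^2}}.
\end{equation}
\end{theorem}

Appendix~\ref{app_main} deduces this from Lemma~\ref{lem_comp}. To compare it with \eqref{original}, consider independent samples, that is, $m=1$ and $m'=n$. Since $L\geq\lambda$, \eqref{main} implies the probability bound in \eqref{original} with $c=1/4$.

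For the sample size, isotropy and the DR guarantee give $\|\mbx\|_2^2=\E\langle\mba_1,\mbx\rangle^2\leq\lambda^2$ on $\cK$. A ball of radius $2\lambda$ around the signal thus contains all of $\cK$, and the relevant radii are $\rho\leq2\lambda$. (Some upper bound on $\rho$ is implicit in \eqref{original}, since $\rho\to\infty$ would remove its sample requirement altogether.) For all such $\rho$, the requirement in \eqref{original} with implicit constant $(160K\lambda)^2$ implies ours. For subsets of the unit ball, where $\rho\leq2$, the constant $(160K)^2\leq(160L)^2$ suffices.

Theorem~\ref{thm_main} therefore contains \eqref{original} for independent samples. It also improves the decay of the distortion from $(m')^{-1/3}$ in \cite[Corollary~1]{eamaz} to $(m')^{-1/2}$.

\subsection{FVP With Multiple Thresholding}
For any fixed $m$, Theorem~\ref{thm_main} still gives \eqref{original}, with $c=1/(4m)$ and the implicit constant multiplied by $m$. Some dependence on $m$ is unavoidable, because additional thresholds do not average out the randomness of $\mbA$.

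\begin{proposition}
\label{prop_false}
Even under the DR guarantee, \eqref{original} does not hold with constants independent of $m$.
\end{proposition}
\begin{IEEEproof}
Take $d=1$, $\cK=\{1\}$, $\lambda=\sqrt2$, $\rho=1$, and $\epsilon=1/4$. Let each row equal $0$, $\sqrt2$, or $-\sqrt2$ with probabilities $1/2$, $1/4$, and $1/4$. All assumptions hold, with the signal itself as the consistent solution. Fix $n$ and let $m\to\infty$. On the event $\mbA=\mathbf{0}$, the law of large numbers gives $\Tave(1)\to\lambda/2$, so $\Delta\to1/(2\sqrt2)>\epsilon$. Hence $\liminf_{m}\Pr(\Delta\geq\epsilon)\geq2^{-n}$. On the other hand, the sample requirement in \eqref{original} is eventually met, and the bound there tends to zero.
\end{IEEEproof}

In particular, the exponent in \eqref{main} cannot grow faster than linearly in $n$, however large $m$ is. The full count $m'$ is recovered by centering at the measured energy.

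\begin{theorem}[FVP With Multiple Thresholding]
\label{thm_multi}
Let $\cK\subseteq\mathbb{R}^d$ be any set for which the DR guarantee holds. If $m'\geq\left(1600K\gamma(\cK)/\epsilon\right)^2$, then, for an absolute constant $c>0$,
\begin{equation*}
\Pr\left(\sup_{\mbx\in\cK}\left|\Tave(\mbx)-\frac{\lambda}{2}-\frac{\|\mbA\mbx\|_2^2}{2\lambda n}\right|\geq\epsilon\right)\leq2e^{-\frac{c\epsilon^2m'}{\lambda^2}}.
\end{equation*}
\end{theorem}
This takes two applications of Lemma~\ref{lem_comp}, carried out in Appendix~\ref{app_multi}.

\subsection{FVP for Unbounded Measurements}
\label{sec_unbounded}
Gaussian measurements are not almost surely bounded. For such rows, one may read the DR condition as an event, or take $\lambda$ of order $K\sqrt{\log m'}$ as suggested in \cite{eamaz}. The next result, proved in Appendix~\ref{app_unbounded}, covers both options.

\begin{theorem}[FVP for Unbounded Measurements]
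\label{thm_unbounded}
Suppose that $\|\mbx\|_2\leq R$ on $\cK$, that $\lambda\geq KR$, and that $n\geq\left(160K\gamma(\cK)/\epsilon\right)^2$. Then, for an absolute constant $c>0$,
\begin{equation*}
\Pr\left(\{\Delta\geq\epsilon\}\cap\mathcal{D}\right)\leq2e^{-\frac{c\epsilon^2n}{\lambda^2}}.
\end{equation*}
If also $\lambda\geq KR\sqrt{\log n}$, the same bound holds for $\Pr(\Delta\geq\epsilon)$.
\end{theorem}

\subsection{Recovery Performance}
The midpoint argument of \cite[Proposition~2]{eamaz} converts the FVP into a recovery bound. We repeat it for completeness.

\begin{corollary}
\label{cor_rec}
In the setting of Theorem~\ref{thm_main}, with probability at least $1-2e^{-\epsilon^2n/(8\lambda^2)}$, any two signals $\mbx,\bar{\mbx}\in\cK$ with the same samples \eqref{bits} satisfy $\|\mbx-\bar{\mbx}\|_2\leq4\sqrt{\epsilon\lambda}$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm_main} to the convex hull of $\cK$, which has the same Gaussian complexity and inherits the DR guarantee. Let $\mbz=(\mbx+\bar{\mbx})/2$. Agreement of the signs gives $\Tave(\mbz)=\left(\Tave(\mbx)+\Tave(\bar{\mbx})\right)/2$. When the distortion is below $\epsilon$, it follows that
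\begin{equation*}
\frac{\|\mbx-\bar{\mbx}\|_2^2}{8\lambda}=\frac{\|\mbx\|_2^2+\|\bar{\mbx}\|_2^2}{4\lambda}-\frac{\|\mbz\|_2^2}{2\lambda}\leq2\epsilon,
\end{equation*}
which is the claim.
\end{IEEEproof}
In the setting of Theorem~\ref{thm_multi}, and with the probability stated there, the same argument gives $\|\mbA(\mbx-\bar{\mbx})\|_2/\sqrt n\leq4\sqrt{\epsilon\lambda}$.

\section{Discussion}
\label{sec_disc}
The uniformity in the FVP comes from the single inequality \eqref{doubling}. Iterating it visits all dyadic scales, as a chaining argument would, but no chain has to be constructed. The decrease of $f_s$ pays for the approximation error at each scale, and the repeated square roots remove the cardinality of the set. We have not optimized the constants. We have also not treated the algorithms of \cite{eamaz} or its statement on discrete cosine measurements.

The results also delimit what sample abundance provides. Additional thresholds determine the measurements $\mbA\mbx$ with an accuracy governed by $m'=mn$. How well these measurements reflect the Euclidean geometry of $\cK$ is governed by the number $n$ of sensing vectors.

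\appendices

\section{Proof of Theorem~\ref{thm_main}}
\label{app_main}
We use the bounded differences inequality in the following form.

\begin{lemma}[{\cite{mcdiarmid}; see \cite[Theorem~6.2 and its proof]{blm}}]
\label{lem_bd}
Let $F$ be a function of finitely many independent random elements. Suppose that changing the $i$-th element changes $F$ by at most $c_i$, and put $V=\sum_ic_i^2$. Then, for $\theta,u>0$,
\begin{equation*}
\E e^{\theta(F-\E F)}\leq e^{\theta^2V/8},\qquad\Pr(F\geq\E F+u)\leq e^{-2u^2/V}.
\end{equation*}
\end{lemma}

We also record two standard scalar facts. First, direct integration over $\tau$ uniform on $[-\lambda,\lambda]$ gives
\begin{equation}
\label{dither}
\E|y-\tau|=\frac{\lambda}{2}+\frac{y^2}{2\lambda}-\frac{\left((|y|-\lambda)^+\right)^2}{2\lambda},\quad y\in\mathbb{R}.
\end{equation}
Second, if $\|X\|_{\psi_2}\leq b$, then expanding $\E e^{X^2/b^2}\leq2$ shows that $\E X^{2k}\leq k!\,b^{2k}$. With $X'$ an independent copy of $X$, convexity and $\binom{2k}{k}\geq2^k$ give
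\begin{equation}
\label{mgf}
\E e^{\theta(X-\E X)}\leq\E\cosh\left(\theta(X-X')\right)\leq\E\cosh(2\theta X)\leq\sum_{k\geq0}\frac{(2\theta b)^{2k}k!}{(2k)!}\leq e^{2\theta^2b^2},\quad\theta\in\mathbb{R}.
\end{equation}

Now put $Z_{\mbx}=\Tave(\mbx)-\E\Tave(\mbx)$. By \eqref{dither}, the DR guarantee, and isotropy, we have $\Delta=\sup_{\mbx\in\cK}|Z_{\mbx}|$. Write
\begin{equation*}
\Tave(\mbx)=\frac1n\sum_{j=1}^nD_j(\mbx),\qquad D_j(\mbx)=\frac1m\sum_{\ell=1}^m\left|\langle\mba_j,\mbx\rangle-\tau_j^{(\ell)}\right|.
\end{equation*}
The functions $D_j$ are independent, and $|D_j(\mbt)-D_j(\mbx)|\leq|\langle\mba_j,\mbt-\mbx\rangle|$. Applying \eqref{mgf} to each $j$, we find
\begin{equation}
\label{zinc}
\E e^{\theta(Z_{\mbt}-Z_{\mbx})}\leq e^{2\theta^2K^2\|\mbt-\mbx\|_2^2/n}.
\end{equation}
The set $\cK$ is bounded, so Lemma~\ref{lem_comp} applies with $\sigma=2K/\sqrt n$ and gives
\begin{equation*}
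\E\sup_{\mbx\in\cK}Z_{\mbx}\leq\frac{40K\gamma(\cK)}{\sqrt n}\leq\frac{\epsilon}{2}.
\end{equation*}
Under the DR guarantee, $0\leq D_j\leq2\lambda$ on $\cK$. Replacing one row together with its thresholds therefore changes $\sup_{\mbx}Z_{\mbx}$ by at most $2\lambda/n$. Lemma~\ref{lem_bd} with $V=4\lambda^2/n$ and $u=\epsilon/2$ yields $\Pr(\sup_{\mbx}Z_{\mbx}\geq\epsilon)\leq e^{-\epsilon^2n/(8\lambda^2)}$. The same argument applies to $-Z$, and adding the two bounds proves \eqref{main}.

\section{Proof of Theorem~\ref{thm_multi}}
\label{app_multi}
Put $Y_{\mbx}=\Tave(\mbx)-\lambda/2-\|\mbA\mbx\|_2^2/(2\lambda n)$, and let $\E_{\tau}$ denote expectation over the thresholds with $\mbA$ fixed. By \eqref{dither}, $\E_{\tau}Y_{\mbx}=0$. Changing $\tau_j^{(\ell)}$ changes $Y_{\mbt}-Y_{\mbx}$ by at most $2|\langle\mba_j,\mbt-\mbx\rangle|/m'$, so Lemma~\ref{lem_bd} gives
\begin{equation*}
\E_{\tau}e^{\theta(Y_{\mbt}-Y_{\mbx})}\leq\exp\left(\frac{\theta^2\|\mbA\mbt-\mbA\mbx\|_2^2}{2mn^2}\right).
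\end{equation*}
Since $Y_{\mbx}$ depends on $\mbx$ only through $\mbA\mbx$, Lemma~\ref{lem_comp} applies on $\mbA\cK\subset\mathbb{R}^n$ with $\sigma=1/(n\sqrt m)$. Moreover, each threshold changes $\sup_{\mbx}Y_{\mbx}$ by at most $2\lambda/m'$. Lemmas~\ref{lem_comp} and~\ref{lem_bd} together give
\begin{equation}
\label{conditional}
\E_{\tau}\exp\left(\theta\sup_{\mbx\in\cK}Y_{\mbx}\right)\leq\exp\left(\frac{20\theta\gamma(\mbA\cK)}{n\sqrt m}+\frac{\theta^2\lambda^2}{2m'}\right).
\end{equation}

It remains to average over $\mbA$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of everything else. By the symmetry of $\mbg$,
\begin{equation*}
\E\gamma(\mbA\cK)=\E\sup_{\mbx\in\cK\cup(-\cK)}\sum_{j=1}^ng_j\xi_j\langle\mba_j,\mbx\rangle.
\end{equation*}
For fixed $\mbg$, this process is centered, and by \eqref{mgf} it satisfies \eqref{increments} with $\sigma=2K\|\mbg\|_2$. Since $\gamma(\cK\cup(-\cK))=\gamma(\cK)$ and $\E\|\mbg\|_2\leq\sqrt n$, Lemma~\ref{lem_comp} gives $\E\gamma(\mbA\cK)\leq40K\sqrt n\,\gamma(\cK)$.

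Under the DR guarantee, replacing the $j$-th row changes $\gamma(\mbA\cK)$ by at most $2\lambda\E|g_j|\leq2\lambda$. Averaging \eqref{conditional} with the help of Lemma~\ref{lem_bd}, we obtain
\begin{equation*}
\E\exp\left(\theta\sup_{\mbx\in\cK}Y_{\mbx}\right)\leq\exp\left(\frac{800\theta K\gamma(\cK)}{\sqrt{m'}}+\frac{200\theta^2\lambda^2}{m'}+\frac{\theta^2\lambda^2}{2m'}\right)\leq\exp\left(\frac{\theta\epsilon}{2}+\frac{201\theta^2\lambda^2}{m'}\right).
\end{equation*}
Markov's inequality with $\theta=\epsilon m'/(804\lambda^2)$, applied to $Y$ and likewise to $-Y$, proves the theorem with $c=1/3216$.

\section{Proof of Theorem~\ref{thm_unbounded}}
\label{app_unbounded}
Let $Z$ be as in Appendix~\ref{app_main}. The derivation of \eqref{zinc} did not use the DR guarantee, so \eqref{expform} applies on $\cK\cup\{\mathbf{0}\}$ with base point $\mathbf{0}$ and $\sigma=2K/\sqrt n$. By assumption, $20\sigma\gamma(\cK)\leq\epsilon/4$ and $\sigma^2R^2\leq4\lambda^2/n$. Also, $\E e^{\theta Z_{\mathbf{0}}}\leq e^{\theta^2\lambda^2/(8n)}$ by Lemma~\ref{lem_bd}. The Cauchy--Schwarz inequality now gives
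\begin{equation*}
\E e^{\theta\sup_{\mbx}Z_{\mbx}}\leq\left(\E e^{2\theta\sup_{\mbx}(Z_{\mbx}-Z_{\mathbf{0}})}\right)^{\frac12}\left(\E e^{2\theta Z_{\mathbf{0}}}\right)^{\frac12}\leq\exp\left(\frac{\theta\epsilon}{4}+\frac{33\theta^2\lambda^2}{n}\right).
\end{equation*}
The same holds for $-Z$. Hence Markov's inequality yields, with $c=1/2112$,
\begin{equation}
\label{fluct}
\Pr\left(\sup_{\mbx\in\cK}|Z_{\mbx}|\geq\frac{\epsilon}{2}\right)\leq2e^{-c\epsilon^2n/\lambda^2}.
\end{equation}

Next, put $p(\mbx)=\frac1n\sum_j\Pr(|\langle\mba_j,\mbx\rangle|>\lambda)$. For $\mbx\in\cK$ we have $\E\langle\mba_j,\mbx\rangle^4\leq2(KR)^4\leq2\lambda^4$. By \eqref{dither} and the Cauchy--Schwarz inequality,
\begin{equation*}
\left|\E\Tave(\mbx)-\frac{\lambda}{2}-\frac{\|\mbx\|_2^2}{2\lambda}\right|=\frac{1}{2\lambda n}\sum_{j=1}^n\E\left((|\langle\mba_j,\mbx\rangle|-\lambda)^+\right)^2\leq\lambda\sqrt{p(\mbx)}.
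\end{equation*}
If $p\leq\epsilon^2/(4\lambda^2)$ on all of $\cK$, then $\Delta\leq\sup_{\mbx}|Z_{\mbx}|+\epsilon/2$, and \eqref{fluct} proves both claims.

Otherwise, choose $\mbx\in\cK$ with $p(\mbx)>\epsilon^2/(4\lambda^2)$. Independence of the rows gives $\Pr(\mathcal{D})\leq e^{-np(\mbx)}\leq e^{-\epsilon^2n/(4\lambda^2)}$, which proves the first claim. If also $\lambda\geq KR\sqrt{\log n}$, then $p(\mbx)\leq2e^{-\lambda^2/(KR)^2}\leq2/n$. This forces $\epsilon^2n/\lambda^2<8$, so the asserted bound exceeds one and the second claim holds as well.

\end{document}
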